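# When Factorized Gradient Flow Minimizes Every Convex Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex objective on positive semidefinite $n\times n$ matrices can be optimized by writing $W=UU^\top$ and running gradient flow on $U$. From a full-rank start, the limit is known to be optimal provided that the trajectory converges. We determine when optimality holds without this proviso. At every positive definite initialization, the flow minimizes all smooth coercive convex objectives if and only if $n\le3$. For each $n\ge4$ we construct a $C^\infty$ strongly convex objective with Lipschitz gradient on which an open set of trajectories stays suboptimal forever. Under small Gaussian initialization, the failure probability tends to one exponentially in the width. For $n\ge9$, one smooth convex objective also defeats gradient descent at every sufficiently small constant step size. Analytic objectives are always minimized, but they admit no time bound in terms of dimension, conditioning, initialization and accuracy. The counterexamples compile a periodic control of the small eigendirections of $W$ into one autonomous convex loss. We do not determine the exact threshold for finite steps.

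## 1 Introduction

Let $f$ be a convex function on the space $\mathrm{Sym}_n$ of symmetric matrices, and let $U\in\mathbb R^{n\times r}$ with $r\ge n$. Gradient flow on $\frac12f(UU^\top)$ reads

$$
\dot U=-\nabla f(W)U,\qquad \dot W=-\nabla f(W)W-W\nabla f(W),\qquad W=UU^\top. \tag{1}
$$

This is the fully overparameterized Burer–Monteiro factorization [1]. It is also the training flow of a two-layer network with $r$ quadratic neurons. We ask whether (1), started at one fixed $W_0\succ0$, drives every smooth convex $f$ to its minimum $f_*$ over the positive semidefinite cone.

Existing theory comes close to a positive answer. Stationary factors are global minimizers or strict saddles [2, 3]. Random initializations almost never converge to a strict saddle [3, 4, 5]. A convergent trajectory from a full-rank start has an optimal limit [6], and bounded trajectories converge when $f$ is analytic [7]. For other smooth objectives these results leave the question open, even under strong convexity, because a trajectory may accumulate on saddles without converging to any of them. We show that the answer is yes for $n\le3$ and no for $n\ge4$.

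The counterexample builds on an idea of Tao [8]. There the loss gradient is treated as a control that changes hidden state, and the control is realized by a single autonomous loss along an embedded arc with a monotone clock. That work uses the idea to test whether represented dynamics close. Here the arc must be infinite, the loss must be strongly convex, and an open set of trajectories must follow it.

Our hidden state is the small part of $W$ on the kernel of a nearby low-rank saddle. Every such saddle has an expanding kernel direction. We move the saddle so that parallel transport turns its kernel through a right angle between two locations. The direction expanded at one location is then contracted more strongly at the other.

**Results and reading guide.** Theorem 3.1 is the classification, and Theorem 3.2 gives one objective that fails at all small initialization scales. Corollaries 3.7 and 3.8 treat Gaussian initialization and analytic objectives. Theorem 4.1 converts a geometric configuration into a convex objective. Theorem 5.1 covers gradient descent. Section 6 discusses earlier work, and the appendices contain all proofs.

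## 2 Problem Setting and Definitions

Matrix norms are Frobenius unless marked otherwise. We call $f$ *admissible* if it is convex, has a locally Lipschitz gradient, and has bounded sublevel sets in the positive semidefinite cone. Along (1),

$$
\tfrac{d}{dt}f(W)=-2\|\nabla f(W)U\|^2, \tag{2}
$$

so solutions are bounded and exist for all $t\ge0$. The equation for $W$ does not involve $r$, so every result holds at every width $r\ge n$.

**Definition 2.1 (Universal minimization).** Property (M) holds at $W_0\succ0$ if, for every admissible $f$, the solution of (1) from $W_0$ satisfies $f(W(t))\to f_*$.

Below, $\mathbb S$ is either $\mathrm{Sym}_n$ or its subspace of block-diagonal matrices with fixed blocks.

**Definition 2.2 (Ribbon).** Let $\Sigma\subset\mathbb S$ be a smoothly embedded open annulus of rank-$k$ orthogonal projections, with core circle $\Gamma$. Let $v_1(P),\dots,v_{n-k}(P)$ be a smooth orthonormal frame of $\ker P$, defined up to signs, with each vector supported in one block. For smooth functions $g_i$ on $\Sigma$, put $G(P)=\sum_ig_iv_iv_i^\top$. These data form a *ribbon* if, for some $\delta>0$:

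- **(R1)** $v_i^\top dv_j=0$ on $\Sigma$ for all $i,j$.
- **(R2)** $\langle G(P),P'\rangle\le-\frac\delta2\|P-P'\|^2$ for all $P,P'\in\Sigma$.
- **(R3)** $\oint_\Gamma g_i\,ds>0$ for every $i$, where $s$ is arclength.
- **(R4)** $G(P)=-\delta(I-P)$ near some point of $\Gamma$.

The ribbon is *split* if each block contains exactly one $v_i$.

The matrix $G(P)$ will be $\nabla f(P)$. Since $G(P)P=0$, condition (R2) is the strong convexity inequality between points of equal value. A small mass along $v_i$ changes at logarithmic rate $-2g_i$. Condition (R1) keeps these masses from mixing, and (R3) makes each of them decay over a lap of $\Gamma$.

**Lemma 2.3 (Convex extension).** *Let $F$ be smooth near a compact subset $\mathcal K$ of a Euclidean space, with $\nabla^2F\succ0$ on $\mathcal K$. Suppose that $F(y)>F(x)+\langle\nabla F(x),y-x\rangle$ for all distinct $x,y\in\mathcal K$. Then $F$ agrees near $\mathcal K$ with a globally defined $C^\infty$ strongly convex function with bounded Hessian.*

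*Proof.* See Appendix A.1.

**Lemma 2.4 (A robust clock).** *For every ribbon there are constants $\gamma,m,C_0>0$, a function $c\in C_c^\infty(\Sigma)$ vanishing on $\Gamma$, an open set $\mathcal V\subset\operatorname{supp}c$, and a smooth $\sigma:\mathcal V\to(1,\infty)$ with the following properties. For $\varepsilon\in(0,1]$ put $T=e^{\sqrt\sigma}/\varepsilon$.*

1. *On $\mathcal V$ we have $\varepsilon\|\operatorname{grad}c\|\le2/T$. Some $P_0\in\mathcal V$ satisfies $G(P_0)=-\delta(I-P_0)$.*
2. *Suppose a Lipschitz curve $P(t)$ starts in $\mathcal V$ and satisfies $\|\dot P+\varepsilon\operatorname{grad}c\|\le\gamma/T$ while it is there. Then it stays in $\mathcal V$, $\sigma$ increases, and*
$$
\dot T\le\sigma^{-1/2},\qquad \int_{t_1}^{t_2}g_i(P)\,dt\ge m(t_2-t_1)-C_0T(t_2)\quad(t_1\le t_2). \tag{3}
$$
3. *If such a curve is defined for all later times, then $\sigma\to\infty$ and its limit set is $\Gamma$.*

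*Proof.* See Appendix A.2.

## 3 Complete classification by matrix size

**Theorem 3.1 (Classification).** *For every $W_0\succ0$, property (M) holds at $W_0$ if and only if $n\le3$. If $n\ge4$, there is an $f\in C^\infty(\mathrm{Sym}_n)$ with $\mu I\preceq\nabla^2f\preceq LI$, $\mu>0$, such that $\lim_tf(W(t))>f_*$ for all initializations in a neighborhood of $W_0$.*

The negative part follows from a statement about a single objective.

**Theorem 3.2 (Failure at all small scales).** *For every $n\ge4$ there are a $C^\infty$ strongly convex $f$ with bounded Hessian, a circle $\Gamma$ of rank-two projections with $f|_\Gamma=0>f_*$, a rank-two projection $P_0$, and $\zeta>0$ with the following property. If*

$$
X\succeq0,\qquad\|P_0XP_0-P_0\|\le\zeta, \tag{4}
$$

*then the solution from $\alpha X$ has limit set $\Gamma$ for all sufficiently small $\alpha>0$. The threshold on $\alpha$ is uniform over bounded sets of $X$.*

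### 3.1 Optimality in size at most three

In this subsection $n\le3$, $W_0\succ0$, and $f$ is admissible. Suppose, for a contradiction, that $f_\infty=\lim_tf(W(t))>f_*$. Write $G(t)=\nabla f(W(t))$ and $E(t)=f(W(t))-f_\infty$.

**Lemma 3.3 (Necessary behavior on long windows).** *There are $a>0$ and $\Lambda>1$ such that, for all large $t$, the interval $[t,\Lambda t]$ contains times $s,s'$ with*
$$\lambda_{\max}(G(s))\ge a,\qquad \|G(s')-G(t)\|_{\rm op}>a/4 .$$

*Proof.* See Appendix B.1.

The trajectory must therefore keep moving through regions where the gradient is indefinite. In size three, each such passage uses up almost all of the remaining excess $E$.

**Lemma 3.4 (Cost of a passage).** *$E(\Lambda t)/E(t)\to0$ as $t\to\infty$.*

*Proof.* See Appendix B.2.

### 3.2 A ribbon in size four

**Lemma 3.5 (A finite criterion).** *Let an annulus $\Sigma$ with core $\Gamma$ and a kernel frame satisfy (R1). Suppose there are finitely many points $A_l\in\Gamma$ and vectors $b^l\in\mathbb R^{n-k}$ with $\sum_lb^l_i>0$ for every $i$. Suppose also that each function*
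$$P'\longmapsto\sum_ib_i^l\,v_i(A_l)^\top P'v_i(A_l),\qquad P'\in\Sigma,$$
*is negative on $\Gamma\setminus\{A_l\}$ and has negative definite Hessian at $A_l$. Then a narrower annulus around $\Gamma$ carries a ribbon with this frame.*

*Proof.* See Appendix B.3.

Let $n\ge4$, and let $R_\varphi$ rotate the $(e_1,e_4)$-plane through the angle $\varphi$. With $w=\sin\tau\,e_1+\cos\tau\,e_2$, define the orthonormal vectors

$$
y=\tfrac{\sqrt3}2w+\tfrac12e_3,\qquad \mathsf t=\cos\tau\,e_1-\sin\tau\,e_2,\qquad \mathsf n=-\tfrac12w+\tfrac{\sqrt3}2e_3 .
$$

Set

$$
\begin{gathered}
P(\tau,\varphi)=R_\varphi(yy^\top+e_4e_4^\top)R_\varphi^\top,\\
v_1=R_\varphi\big(\cos\tfrac\tau2\,\mathsf t-\sin\tfrac\tau2\,\mathsf n\big),\qquad
v_2=R_\varphi\big(\sin\tfrac\tau2\,\mathsf t+\cos\tfrac\tau2\,\mathsf n\big),
\end{gathered} \tag{5}
$$

and $v_i=e_{i+2}$ for $i\ge3$. Between $\tau=0$ and $\tau=\pi$, the vectors $v_1$ and $v_2$ exchange roles relative to $(\mathsf t,\mathsf n)$.

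**Lemma 3.6 (Explicit ribbon).** *A neighborhood of the curve $\varphi=\frac\pi4\cos\tau$ in the surface (5) carries a ribbon.*

*Proof.* See Appendix B.4.

*Proof of Theorems 3.1 and 3.2.* See Appendix B.5.

### 3.3 Random initialization and analytic objectives

**Corollary 3.7 (Gaussian initialization).** *Let $n\ge4$ and let $f$ be as in Theorem 3.2. There are $\alpha_0,C,\kappa>0$ such that the following holds for all $0<\alpha\le\alpha_0$ and $r\ge n$. If $U_0$ has independent $N(0,\alpha/r)$ entries, then the probability that $f(W(t))\to0>f_*$ is positive and at least $1-Ce^{-\kappa r}$.*

**Corollary 3.8 (No uniform time bound).** *For $n\ge4$ there are $\mu,L,B,\epsilon_0>0$ with the following property. For every $t>0$, some real-analytic $f$ with $\mu I\preceq\nabla^2f\preceq LI$ and $f(I)-f_*\le B$ satisfies $f(W(t))-f_*\ge\epsilon_0$ for the flow from $W_0=I$.*

*Proof of both corollaries.* See Appendix B.6.

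## 4 From a ribbon to one autonomous objective

Gradient descent with step size $\eta$ is $U_{j+1}=U_j-\eta\nabla f(W_j)U_j$, or equivalently

$$
W_{j+1}=(I-\eta\nabla f(W_j))\,W_j\,(I-\eta\nabla f(W_j)). \tag{6}
$$

**Theorem 4.1 (Realization).** *For every ribbon there are a $C^\infty$ strongly convex $f$ on $\mathbb S$ with bounded Hessian and $f|_\Gamma=0>f_*$, a point $P_0\in\Sigma$, and $\zeta>0$ such that:*

1. *For $X\in\mathbb S$ satisfying (4), the flow from $\alpha X$ has limit set $\Gamma$ for all small $\alpha>0$, uniformly over bounded sets of $X$.*
2. *If the ribbon is split, there are $\alpha,\eta_0>0$ and a neighborhood of $\alpha I$ from which the iterates (6) approach $\Gamma$ for every $\eta\in(0,\eta_0]$.*

Take $c,\mathcal V,P_0$ from Lemma 2.4. Fix a compact annulus $\Sigma_0\subset\Sigma$ whose interior contains $\Gamma$ and $\operatorname{supp}c$. For $W$ near $\Sigma_0$, let $Q$ be its spectral projection onto the eigenvalues above $1/2$, and let $P=\pi(Q)$ be the nearest point of $\Sigma$. Define

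$$
S=(W-I)Q,\qquad H=W(I-Q),\qquad Y=Q-P .
$$

These are smooth functions of $W$, and $W=P+Y+S+H$. For $W\succeq0$ put

$$
z=\|S\|+\|Y\|,\qquad h_i=v_i(P)^\top Hv_i(P)\ge0,\qquad h=\sum_ih_i .
$$

Thus $z$ measures the visible deviation from $\Sigma$, and $h$ measures the hidden mass. We have $\|H\|\le Ch$, because $H\succeq0$ and $\operatorname{tr}H=h-\langle Y,H\rangle$.

**Lemma 4.2 (The objective and a reference trajectory).** *There is $K\ge2\delta$ such that, for every sufficiently small $\varepsilon>0$, some $C^\infty$ strongly convex $f$ on $\mathbb S$ with bounded Hessian has the following properties.*

1. *Near $\Sigma_0$,*
$$f=\langle G(P),H\rangle+\tfrac\delta2\|S\|^2+\tfrac K2\big(\|Y\|^2+\|H\|^2\big)+\varepsilon c(P). \tag{7}$$
2. *$-\nabla f(0)=\delta I-\varepsilon(I-P_0)$.*
3. *Equation (1) has a solution $\bar W(t)=\lambda(t)P(t)$, $t\in\mathbb R$, with $P(t)\in\mathcal V$, $0<\lambda<1$ and $\dot\lambda/\lambda\ge2\delta-C\lambda$. For sufficiently negative $t$, $P(t)=P_0$ and $\dot\lambda=2\delta\lambda(1-\lambda)$. As $t\to\infty$, we have $1-\lambda=O(e^{-\delta t})$, $\sigma\to\infty$ and $T=o(t)$.*

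*Proof.* See Appendix C.1.

The next lemma allows an error $\Delta$ in the gradient, which will represent discretization.

**Lemma 4.3 (Motion near the ribbon).** *Let $\varepsilon$ be sufficiently small. Suppose $W(t)\succeq0$ solves $\dot W=-\tilde GW-W\tilde G$, where $\tilde G=\nabla f(W)+\Delta(t)$, $\Delta\in\mathbb S$ and $\|\Delta\|\le1$. While $P\in\Sigma_0$ and $z+h$ is sufficiently small, the following hold almost everywhere:*

$$
\begin{aligned}
\|\dot P+\varepsilon\operatorname{grad}c\|&\le C(z+h+\|\Delta Q\|),\\
\dot z&\le-\delta z+C(h+\|\Delta Q\|),\\
\dot h_i&\le-2g_i(P)h_i+C(z+h+\|\Delta\|)\,h .
\end{aligned} \tag{8}
$$

*For a split ribbon, the final factor $h$ can be replaced by $h_i$.*

*Proof.* See Appendix C.2.

We now fix $\varepsilon$, and with it $f$. Neighborhoods in the next two lemmas are relative to the positive semidefinite cone of $\mathbb S$.

**Lemma 4.4 (Trapping).** *For all large $t_0$, the point $\bar W(t_0)$ has a neighborhood from which every solution of (1) has limit set $\Gamma$. For a split ribbon, the neighborhood can be chosen so that the iterates (6) also approach $\Gamma$ for all $\eta$ in some interval $(0,\eta_0]$.*

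*Proof.* See Appendix C.3.

**Lemma 4.5 (Entry from small initialization).** *For every $t_0$ and every neighborhood $\mathcal N$ of $\bar W(t_0)$, there is $\zeta>0$ such that the following holds. If $X$ satisfies (4), the flow from $\alpha X$ enters $\mathcal N$ for all small $\alpha>0$, uniformly over bounded sets of $X$.*

*Proof.* See Appendix C.4.

*Proof of Theorem 4.1.* See Appendix C.5.

## 5 Finite step sizes

The example in size four relies on exact parallel transport, which discretization can disturb. In a split ribbon the hidden directions lie in different blocks, so discrete steps cannot mix them.

**Theorem 5.1 (Gradient descent).** *For every $n\ge9$ there are an admissible $F\in C^\infty(\mathrm{Sym}_n)$ with bounded Hessian, a neighborhood $\mathcal O$ of $I$, and $\eta_0>0$ with the following property. For every $\eta\in(0,\eta_0]$, every width, and every $U_0$ with $U_0U_0^\top\in\mathcal O$, gradient descent on $\frac12F(UU^\top)$ satisfies*
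$$F(U_jU_j^\top)\to0>\min_{W\succeq0}F(W).$$

*Proof.* See Appendix D.

## 6 Related Work

**Landscapes and saddle avoidance.** Journée et al. [2] show that rank-deficient local minimizers of factorized convex problems are globally optimal. Li, Luo and Lyu [3] prove the strict-saddle property for the square factorization of a convex objective, and show that random initializations almost never converge to a saddle. The avoidance theorems of Lee et al. [4] and Panageas and Piliouras [5] likewise concern convergence to an individual saddle. Muşat and Boumal [9, Remark 4] point out that this notion does not cover accumulation. Theorems 3.2 and 5.1 show that the distinction changes the limiting objective value for convex problems, on open sets of initializations.

**Conditional global convergence.** Bach [6, Section 12.3] treats (1) under the assumption that the flow converges. Chizat and Bach [10] and Petit, Poon and Peyré [11] prove conditional results of the same kind for infinitely wide networks. For (1), Theorem 3.1 removes the assumption when $n\le3$ and shows that it cannot be removed otherwise.

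**Guarantees under additional structure.** Commuting parametrizations generate mirror flows [12], but full matrix factorization is not commuting. Stöger and Soltanolkotabi [13] prove recovery from small initialization for least squares under restricted isometry. Zhang and Peyré [14] obtain exponential convergence for the asymmetric model $UV^\top$ under a gap condition on the initialization. Perturbed gradient methods [15] escape saddles by injecting noise. None of these results covers the unperturbed flow (1) for general convex objectives.

**Sources of the construction.** Realizing a control by an autonomous loss along a clocked embedded arc is the idea taken from Tao [8]. The flat spiral in Lemma 2.4 adapts the nonconvergent gradient flows of Palis and de Melo [16] and Absil, Mahony and Andrews [7], whose objectives are unconstrained by convexity. Lemma 2.3 is a standard extension argument, using Ghomi's smoothing [17]. Condition (R1) is Kato's parallel transport [18]. Lemma 4.5 is a small-initialization comparison of the type used in [3]. The new ingredients are the ribbons, their realization by convex objectives with an open basin, and the obstruction in size three.

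## 7 Discussion and Limitations

Strong convexity, unlimited width, a benign landscape and random initialization do not together guarantee that factorized gradient flow reaches the minimum. Matrix size decides the question, and the threshold is the same at every positive definite initialization.

The objectives are engineered, and they are necessarily non-analytic. They say nothing against asymptotic convergence for least squares. For analytic objectives the consequence is the absence of a uniform time bound.

We do not estimate the condition number of the examples, and we do not know whether it can be taken close to one. The objective in Theorem 5.1 is convex but not strongly convex, and size nine is not claimed to be minimal for gradient descent. No claim is made about methods with persistent noise.

## Appendix A Proofs of the extension and clock lemmas

### A.1 Proof of Lemma 2.3

There are $\mu>0$ and a compact neighborhood $\mathcal K'$ of $\mathcal K$ such that

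$$
F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\mu|y-x|^2\qquad(x,y\in\mathcal K').
$$

This follows from the Hessian condition near the diagonal, and from compactness away from it.

For any $y$, let $g(y)$ be the maximum of the right side over $x\in\mathcal K'$. Then $g=F$ on $\mathcal K'$, and $g-\mu|\cdot|^2$ is convex and globally Lipschitz. A mollification $g_\kappa$ at scale $\kappa$ therefore has a bounded Hessian that is at least $2\mu I$.

Choose a cutoff $\chi$ equal to one near $\mathcal K$ and supported in the interior of $\mathcal K'$. On its support, $g_\kappa\to F$ in $C^2$. For small $\kappa$, the function $g_\kappa+\chi(F-g_\kappa)$ has the required properties. ∎

### A.2 Proof of Lemma 2.4

Let $\ell$ be the length of $\Gamma$. Use Fermi coordinates $(s,\rho)$, $s\in\mathbb R/\ell\mathbb Z$, in which the metric is $(1+O(\rho))ds^2+d\rho^2$. Let $2m$ be the smallest arclength mean of the $g_i$ on $\Gamma$. It is positive by (R3). We choose $\gamma$ small and then $\sigma_0$ large.

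Consider the strip $\sigma\ge\sigma_0-2$, $|\rho-1/\sigma|\le\ell/(4\sigma^2)$. It embeds in $\Sigma$ by $s=\sigma\bmod\ell$, since consecutive turns of the spiral $\rho=1/\sigma$ are $\ell/(\sigma(\sigma+\ell))$ apart. Put $a(\sigma)=e^{-\sqrt\sigma}$ and define on the strip

$$
c=\psi_0(\sigma)\,\psi\big(\sigma^2(\rho-1/\sigma)\big)\Big[\int_\sigma^\infty a+\tfrac12a(\sigma)\sigma^4(\rho-1/\sigma)^2\Big].
$$

Here $\psi$ is a cutoff supported in $(-\ell/4,\ell/4)$ and equal to one near zero, and $\psi_0$ rises smoothly from zero to one inside $(\sigma_0-2,\sigma_0-1)$. Extend $c$ by zero. Each derivative of $c$ is bounded by a polynomial in $\sigma$ times $e^{-\sqrt\sigma}$, and $\sigma\asymp1/\rho$ on the strip. Hence $c$ is smooth and vanishes to infinite order on $\Gamma$.

Let $u=\sigma^4(\rho-1/\sigma)$ and $\mathcal V=\{\sigma>\sigma_0,\ |u|<4\gamma\}$. On $\mathcal V$ both cutoffs equal one, and the components of $\operatorname{grad}c$ are

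$$
\big(-a(1+O(1/\sigma)),\ au\big).
$$

This gives the gradient bound. The spiral accumulates on all of $\Gamma$, so (R4) supplies $P_0$.

For a curve as in the statement, the coordinate components of $\dot P+\varepsilon\operatorname{grad}c$ are at most $2\gamma/T$. Since $\dot u=\sigma^4(\dot\rho+\dot\sigma/\sigma^2)+4u\dot\sigma/\sigma$, we obtain

$$
|T\dot\sigma-1|\le3\gamma,\qquad|T\sigma^{-4}\dot u+u|\le3\gamma .
$$

So the curve cannot leave $\mathcal V$, and $\dot T=T\dot\sigma/(2\sqrt\sigma)\le\sigma^{-1/2}$. If the curve continues forever, then $\sigma\to\infty$ and $\rho\to0$, so its limit set is $\Gamma$.

During a full turn, $T$ changes by a factor $1+O(\sigma^{-1/2})$ and $\rho=O(1/\sigma)$. The time mean of $g_i$ over the turn therefore differs from its arclength mean by $O(\gamma+\sigma_0^{-1/2})$, and is at least $m$. Split $[t_1,t_2]$ into full turns and a remainder of duration at most $2\ell T(t_2)$. This gives (3). ∎

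## Appendix B Proofs of the classification

### B.1 Proof of Lemma 3.3

Let $\Omega$ be the compact limit set of $W(t)$. It is invariant and $f=f_\infty$ on it, so (2) gives $\nabla f(p)p=0$ for $p\in\Omega$. If $\nabla f(p)$ were positive semidefinite, $p$ would be optimal. By compactness there is therefore $a>0$ with $\lambda_{\min}(\nabla f(p))\le-4a$ on $\Omega$. Hence $\lambda_{\min}(G(t))\le-3a$ for large $t$.

With $M=\sup_t\|G(t)\|_{\rm op}$, the equation $\dot U=-GU$ gives

$$
\lambda_{\min}(W(t))\ge e^{-2Mt}\lambda_{\min}(W_0). \tag{9}
$$

Suppose $\lambda_{\max}(G)<a$ throughout $[t,\Lambda t]$. Since $n\le3$, we have $\operatorname{tr}G\le-a$ there. As $\frac d{ds}\log\det W=-2\operatorname{tr}G$, the determinant grows by a factor of at least $e^{2a(\Lambda-1)t}$. For a sufficiently large fixed $\Lambda$ and all large $t$, this contradicts (9) and the boundedness of $W$.

Suppose next that $\|G(s)-G(t)\|_{\rm op}\le a/4$ throughout the window. Put $A=-G(t)$, whose top eigenvalue is at least $3a$. It has at most two other eigenvalues, so some $\mu\in\{a,5a/3,7a/3\}$ is at distance at least $a/3$ from its spectrum.

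Let $x(s)$ solve $\dot x=-G(s)x$, with $x(t)$ a unit top eigenvector of $A$. For $\hat x=x/|x|$ and $\varrho=\hat x^\top A\hat x$,

$$
\dot\varrho\ge2|(A-\varrho)\hat x|\big(|(A-\varrho)\hat x|-a/4\big).
$$

The right side is positive when $\varrho=\mu$. Thus $\varrho\ge a$ on the window, and $|x(\Lambda t)|\ge e^{3a(\Lambda-1)t/4}$. On the other hand, (9) allows us to write $x(s)=U(s)b$ with a constant vector satisfying $|b|\le Ce^{Mt}$. Since $U$ is bounded, this is again a contradiction for large $\Lambda$. ∎

### B.2 Proof of Lemma 3.4

By Lemma 3.3 the flow never becomes stationary, so $E>0$. We use the following fact:

$$
p,\bar p\in\Omega,\quad\langle\nabla f(p),\bar p\rangle\ge0\quad\Longrightarrow\quad\nabla f(\bar p)=\nabla f(p). \tag{10}
$$

Indeed, $f(p)=f(\bar p)$ and $\langle\nabla f(p),p\rangle=0$. The gradient inequality from $p$ to $\bar p$ is then an equality, which makes $\nabla f(p)$ a subgradient at $\bar p$. In particular $0\notin\Omega$, since otherwise $G(t)$ would converge, contrary to Lemma 3.3.

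Take any sequence $t_j\to\infty$. It suffices to prove the claim along a subsequence. Choose $s_j\in[t_j,\Lambda t_j]$ with $\lambda_{\max}(G(s_j))\ge a$, and assume $W(s_j)\to p_0$. The matrix $G_0=\nabla f(p_0)$ has an eigenvalue at least $a$, an eigenvalue at most $-4a$, and a nonzero kernel. This is already impossible if $n\le2$. For $n=3$, let $e_+,e_-,e_0$ be corresponding unit eigenvectors.

*A coordinate on the limit set.* Let
$$\mathcal K=\{p\in\Omega:\|\nabla f(p)-G_0\|_{\rm op}\le a/8\}.$$
For $p\in\mathcal K$ the gradient has rank at least two. So $p$ has rank one, and a unit vector in its range has component at most $1/8$ orthogonal to $e_0$.

For $W\succeq0$ near $\mathcal K$, write $W=uu^\top+H$, where $uu^\top$ is its top spectral part and $\langle u,e_0\rangle>0$. Define the smooth function

$$
\theta(W)=\langle u,e_-\rangle/\langle u,e_0\rangle .
$$

If $\bar p=\bar u\bar u^\top\in\mathcal K$ has the same value of $\theta$, then $\bar u=\alpha u+\beta e_+$ with $|\alpha-1|+|\beta|\le C|u-\bar u|$.

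When $W=p\in\mathcal K$, this gives $\langle\nabla f(p),\bar p\rangle=\beta^2e_+^\top\nabla f(p)e_+\ge0$. By (10), points of $\mathcal K$ with equal $\theta$ have equal gradients.

When $W=W(s)$ and $\|G(s)-G_0\|_{\rm op}\le a/8$, convexity gives

$$
\begin{aligned}
E(s)\le\langle G,W-\bar p\rangle
&=\langle G,H\rangle+(1-\alpha^2)u^\top Gu-2\alpha\beta\,e_+^\top Gu-\beta^2e_+^\top Ge_+\\
&\le C\|GU\|\big(\|H\|^{1/2}+|u-\bar u|\big).
\end{aligned} \tag{11}
$$

Here we used $e_+^\top Ge_+\ge0$, the identity $\|GU\|^2=|Gu|^2+\operatorname{tr}(G^2H)$, and Cauchy–Schwarz.

*A passage in this coordinate.* By Lemma 3.3, for large $j$ the window contains an interval $I_j$, with one endpoint $s_j$, on which $\|G-G_0\|_{\rm op}\le a/8$, with equality at the other endpoint. On $I_j$ the trajectory approaches $\mathcal K$ uniformly as $j\to\infty$.

Along a subsequence, the state at the other endpoint converges to some $p_1\in\mathcal K$ with $\nabla f(p_1)\ne G_0$. Hence $\theta(p_1)\ne\theta(p_0)$. Let $J$ be the open interval between these two values.

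Fix $x\in J$. For large $j$ there are times $s\in I_j$ with $\theta(W(s))=x$. Every limit point of the corresponding states is a point $\bar p\in\mathcal K$ with $\theta(\bar p)=x$. By (11), $\|GU\|/E\to\infty$ at these times.

Since $|\dot\theta|\le C\|GU\|$, equation (2), the area formula and Fatou's lemma give

$$
\log\frac{E(t_j)}{E(\Lambda t_j)}\ge\int_{I_j}\frac{2\|GU\|^2}{E}\,ds
\ge\frac1C\int_J\ \sum_{s\in I_j:\ \theta(W(s))=x}\frac{\|GU\|}{E}(s)\,dx\longrightarrow\infty .\qquad∎
$$

### B.3 Proof of Lemma 3.5

Put $G^l(P)=\sum_ib_i^lv_i(P)v_i(P)^\top$ and $\Phi_l(P,P')=\langle G^l(P),P'\rangle$. Since $v_i(P)^\top P'v_i(P)=|P'v_i(P)|^2$, both $\Phi_l$ and its derivative in $P'$ vanish on the diagonal.

The Hessian hypothesis and Taylor's formula give $\Phi_l\le0$ on $O_l\times O_l$ for some neighborhood $O_l$ of $A_l$. Also, $\Phi_l(A_l,\cdot)<0$ on the compact set $\Gamma\setminus O_l$. After narrowing $\Sigma$, we therefore have $\Phi_l(P,P')\le0$ for all $P'\in\Sigma$ and all $P$ in a smaller neighborhood $O_l'$ of $A_l$.

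Choose smooth $\chi_l\ge0$ supported in $O_l'$, with $\oint_\Gamma\chi_l\,ds=1$ and with supports that do not cover $\Gamma$. Define

$$
G(P)=-\delta(I-P)+\sum_l\chi_l(P)G^l(P).
$$

Condition (R4) is immediate. Condition (R2) follows from $\langle I-P,P'\rangle=\frac12\|P-P'\|^2$. Finally, $\oint g_i\,ds=\sum_lb_i^l-\delta\operatorname{length}(\Gamma)$ is positive for small $\delta$. ∎

### B.4 Proof of Lemma 3.6

*Embedding.* Suppose two points of the curve give the same projection. Their angles $\varphi$ differ by at most $\pi/2$. If the angles were different, the common range would be $\operatorname{span}(e_1,e_4)$, which is impossible because $y$ has an $e_3$ component. So the angles agree. Then $y(\tau)=\pm y(\tau')$, which forces $\tau=\tau'$ modulo $2\pi$.

The map $(I-P)\partial_\tau P$ annihilates $R_\varphi e_4$ and sends $R_\varphi y$ to $\frac{\sqrt3}2R_\varphi\mathsf t$. The map $(I-P)\partial_\varphi P$ sends $R_\varphi e_4$ to $-(I-P)R_\varphi e_1\ne0$. Thus (5) is an immersion, and a thin annulus around the curve is embedded.

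*Condition (R1).* We have $\mathsf t'=\frac12\mathsf n-\frac{\sqrt3}2y$ and $\mathsf n'=-\frac12\mathsf t$. Hence $\partial_\tau v_1$ and $\partial_\tau v_2$ are multiples of $R_\varphi y$. Their $\varphi$-derivatives are multiples of $R_\varphi e_4$. All four lie in the range of $P$, which proves (R1). Replacing $\tau$ by $\tau+2\pi$ only changes the signs of $v_1$ and $v_2$.

*The criterion.* In Lemma 3.5 take the points $\tau=0$ and $\tau=\pi$, with

$$
b^1=(-4,5,1,\dots,1),\qquad b^2=(5,-4,1,\dots,1).
$$

At the first point, $v_1=R_{\pi/4}e_1$ and $v_2=-\frac12e_2+\frac{\sqrt3}2e_3$. With $\psi=\varphi-\pi/4$, the function in Lemma 3.5 at $P'=P(\tau,\varphi)$ equals

$$
-3\cos^2\psi\,\sin^2\tau-4\sin^2\psi+\tfrac{15}{16}(1-\cos\tau)^2 .
$$

Its quadratic part at $(\tau,\psi)=(0,0)$ is $-3\tau^2-4\psi^2$. On the curve, $|\psi|=\frac\pi4(1-\cos\tau)\le\frac\pi2$, so $|\sin\psi|\ge\frac12(1-\cos\tau)$. The function is therefore at most $-\frac1{16}(1-\cos\tau)^2$ on the curve, as required.

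At the second point, $v_2=-R_{-\pi/4}e_1$ and $v_1=-\frac12e_2-\frac{\sqrt3}2e_3$. The same computation applies with $\psi=\varphi+\pi/4$ and with $1+\cos\tau$ in place of $1-\cos\tau$. ∎

### B.5 Proof of Theorems 3.1 and 3.2

Let $n\le3$ and suppose $f_\infty>f_*$. Lemma 3.4 implies $tE(t)\to0$. By (2) and Cauchy–Schwarz,

$$
\int_t^{\Lambda t}\|\dot U\|\,ds\le\sqrt{\Lambda tE(t)/2}\to0 .
$$

The oscillation of $G$ on $[t,\Lambda t]$ then tends to zero, contradicting Lemma 3.3. So (M) holds.

For $n\ge4$, Lemma 3.6 and Theorem 4.1 give Theorem 3.2.

Now let $W_0\succ0$ be arbitrary. Take three orthonormal eigenvectors $x_1,x_2,x_3$ with eigenvalues $w_1\ge w_2\ge w_3$. Choose a unit vector $x\in\operatorname{span}(x_1,x_3)$ with $x^\top W_0x=w_2$. The compression of $W_0$ to $\operatorname{span}(x,x_2)$ is $w_2$ times the identity.

Conjugate the objective of Theorem 3.2 orthogonally so that this plane is the range of $P_0$. Then (4) holds in a neighborhood of $X=W_0/w_2$. For small $\beta>0$, the objective $f(\beta W)/\beta$ fails on a neighborhood of $W_0$, because multiplication by $\beta$ carries its trajectories to those of $f$. ∎

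### B.6 Proof of Corollaries 3.7 and 3.8

For Corollary 3.7, put $X=U_0U_0^\top/\alpha$. On the event $\|X-I\|\le\zeta$, Theorem 3.2 applies with a common $\alpha_0$. This event has positive probability for $r\ge n$. Bernstein's inequality, applied to each entry, bounds the probability of its complement by $Ce^{-\kappa r}$.

For Corollary 3.8, take the objective of Theorem 3.1 at $W_0=I$ and convolve it with a centered Gaussian. The result is real analytic and has the same Hessian bounds. As the variance tends to zero, the function and its gradient converge uniformly. The minimum values therefore converge, and so do the trajectories on any finite interval. Take $\epsilon_0$ to be half the limiting excess of the original example, and $B$ to be twice its initial excess. ∎

## Appendix C Proofs of the realization theorem

For $X\in\mathbb S$, write $X_v=QXQ$, $X_h=(I-Q)X(I-Q)$ and $X_o=X-X_v-X_h$. Put $d=\|S\|+\|Y\|+\|H\|$.

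Differentiating $Q^2=Q$ and $QW=WQ$ shows that $Q'=DQ[X]$ is off-diagonal, and that $B=(I-Q)Q'Q$ solves $B(Q+S)-HB=(I-Q)XQ$. Consequently

$$
Q'=X_o+O(d\|X_o\|),\qquad DS[X]=X_v+Q'S+SQ',\qquad DH[X]=X_h-Q'H-HQ'. \tag{12}
$$

The matrix $Y$ is normal to $\Sigma$ at $P$. Since $P$ and $Q$ are projections, $Y_v=QY^2Q$ and $Y_h=-(I-Q)Y^2(I-Q)$. Tangent vectors of $\Sigma$ are off-diagonal relative to $P$. The gradient of (7) therefore has blocks

$$
\begin{gathered}
(\nabla f)_v=\delta S,\qquad(\nabla f)_h=G(P)_h+KH,\\
(\nabla f)_o=KY+\varepsilon\operatorname{grad}c+O(\|H\|+d^2+\varepsilon d).
\end{gathered} \tag{13}
$$

### C.1 Proof of Lemma 4.2

*Local convexity.* Let $f_1$ be (7) with $\varepsilon=0$, and let $f_2=\langle G(P),H\rangle$. On $\Sigma_0$ we have $f_2=0$ and $\nabla f_2=G$. Taylor's formula and (R2) then give $\nabla^2f_2\succeq\delta I$ on $T_P\Sigma$. Moreover, $\nabla f_2(P+sX_v)=G(P)$ for small $s$, so this Hessian annihilates the $X_v$ directions.

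At $P$, the other terms of $f_1$ have Hessian

$$
\delta\|X_v\|^2+K\big(\|X_h\|^2+\|X_o^\perp\|^2\big),
$$

where $X_o^\perp$ is the part of $X_o$ normal to $\Sigma$. By compactness, $\nabla^2f_1\succ0$ on $\Sigma_0$ for large $K$.

*Extension.* Put $q(W)=\frac\delta2(\|W-I\|^2-(n-k))$, which vanishes on $\Sigma$. For $\lambda$ near one, the functions $f_1$ and $q$ have the same value $\frac{\delta k}2(1-\lambda)^2$ and the same gradient $\delta(\lambda P_0-I)$ at $\lambda P_0$.

Let $F=\chi_0f_1+(1-\chi_0)q$. Here $0\le\chi_0\le1$ equals one near $\Sigma_0$ and is supported in a thin neighborhood where $\nabla^2f_1\succ0$. Put

$$
\mathcal K=\Sigma_0\cup\{\lambda P_0:0\le\lambda\le1\}.
$$

Because the values and gradients match, $\nabla^2F$ on the segment is a convex combination of positive definite Hessians. Thus $\nabla^2F\succ0$ on $\mathcal K$. The strict gradient inequality on $\mathcal K$ has three cases.

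- Between two points of $\Sigma_0$, it is (R2).
- From a point of the segment, it is the strict convexity of $q$, since $F=q$ on $\mathcal K$ and $\nabla F=\nabla q$ on the segment.
- From $P\in\Sigma_0$ to $\lambda P_0$ with $\lambda<1$, it follows from $q(\lambda P_0)>0\ge\lambda\langle G(P),P_0\rangle$.

Lemma 2.3 gives a strongly convex $f_0$ that agrees with $F$ near $\mathcal K$. Define

$$
f=f_0+\varepsilon\,\chi\big(\|S\|^2+\|Y\|^2+\|H\|^2\big)\,c(P)+\varepsilon\,\chi(\|W\|^2)\,\langle I-P_0,W\rangle .
$$

The cutoff $\chi\ge0$ equals one near zero. Its support is so small that the second term is supported where $f_0=f_1$, and the third is supported away from that region. Both terms are smooth and compactly supported, so $f$ is strongly convex for small $\varepsilon$. Properties 1 and 2 follow.

*The reference trajectory.* At $W=\lambda P$ with $\lambda$ near one, $DQ[X]=X_o/\lambda$. Hence

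$$
\nabla f(\lambda P)=(\delta+2\varepsilon\chi'c)(\lambda-1)P+G(P)+\varepsilon\chi\lambda^{-1}\operatorname{grad}c,
$$

where $\chi$ and $\chi'$ are evaluated at $k(1-\lambda)^2$. On the rest of the segment, $\nabla f(\lambda P_0)$ is $\delta(\lambda P_0-I)$ plus a multiple of $I-P_0$. We therefore obtain a solution $\lambda P$ of (1), with $P=P_0$ for small $\lambda$, by solving

$$
\dot\lambda=2\lambda(1-\lambda)(\delta+2\varepsilon\chi'c),\qquad\dot P=-\varepsilon\chi\lambda^{-1}\operatorname{grad}c .
$$

For small $\varepsilon$, $\lambda$ increases from zero to one with the stated estimates. The curve $P$ is a time change of the exact clock flow, so it stays in $\mathcal V$. For large $t$ it satisfies the hypothesis of Lemma 2.4. Thus $\sigma\to\infty$ and $\dot T\to0$, which gives $T=o(t)$. ∎

### C.2 Proof of Lemma 4.3

Since $W$ commutes with $Q$, we have $\dot W_o=-\tilde G_o+O(d\|\tilde G_o\|)$. By (12) and (13),

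$$
\dot Q=-KY-\varepsilon\operatorname{grad}c+O(h+d^2+\varepsilon d+\|\Delta Q\|).
$$

The map $D\pi(Q)$ is the orthogonal projection onto $T_P\Sigma$ up to an error $O(d)$. Applying it to $\dot Q$ proves the first inequality in (8).

Next, $\frac12\frac d{dt}\|Y\|^2=\langle Y,\dot Q\rangle$ and $Y\perp\operatorname{grad}c$. Also,

$$
\tfrac12\tfrac d{dt}\|S\|^2=\langle S,\dot W\rangle=-2\delta\|S\|^2+O(\|S\|^3+\|S\|\|\Delta Q\|).
$$

Thus $\dot z\le-2\delta z+C(h+d^2+\varepsilon d+\|\Delta Q\|)$, with $C$ independent of $\varepsilon$. For small $d$ and $\varepsilon$, this proves the second inequality.

Finally, (12) gives

$$
\dot h_i=2\dot v_i^\top Hv_i-2v_i^\top\dot QHv_i-2(\tilde G_hv_i)^\top Hv_i .
$$

By (R1), $\dot v_i$ lies in the range of $P$, and $HP=-HY$. Also $\dot QH=Q\dot QH$ and $Qv_i=Yv_i$. The first two terms are therefore $O(\|Y\|\|H\|)$. In the last term, $\tilde G_hv_i=g_iv_i+O(d+\|\Delta\|)$. This proves the third inequality.

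For a split ribbon, the computation takes place in the block of $v_i$, and the norm of that block of $H$ is at most $Ch_i$. ∎

### C.3 Proof of Lemma 4.4

*Gradient flow.* Put $\nu=\min(m,\delta/4)$, and choose $\beta\in(0,1]$ with $2C_0\beta\le\nu/4$. For large $t_0$, Lemma 4.2 shows that $\bar W(t_0)$ satisfies the open conditions

$$
P\in\mathcal V,\qquad T<\beta t_0,\qquad\sigma^{-1/2}<\beta,\qquad z+h<e^{-2\nu t_0}.
$$

Start a solution at time $t_0$ from any $W\succeq0$ that satisfies them. Consider the maximal interval on which $P\in\mathcal V$ and $z+h<e^{-\nu t}$. The constants below do not depend on $t_0$.

On this interval the first error in (8) is at most $Ce^{-\nu t}\le\gamma/t$. So Lemma 2.4 applies as long as $T<\beta t$, and (3) shows that this bound persists. It follows that

$$
\exp\Big(-2\int_s^tg_i\Big)\le e^{\nu t/4}e^{-2\nu(t-s)}\qquad(t_0\le s\le t).
$$

Variation of constants in the third inequality of (8) gives

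$$
h_i(t)\le e^{\nu t/4}\Big(e^{-2\nu(t-t_0)}e^{-2\nu t_0}+C\int_{t_0}^te^{-2\nu(t-s)}e^{-2\nu s}\,ds\Big)\le(1+Ct)e^{-7\nu t/4}.
$$

Hence $h\le e^{-3\nu t/2}$ for large $t_0$. The second inequality of (8) then gives $z\le Ce^{-3\nu t/2}$.

For large $t_0$ we conclude that $z+h\le\frac12e^{-\nu t}$, so the maximal interval is infinite. By Lemma 2.4, the limit set of $W(t)$ is $\Gamma$.

*Gradient descent.* Put $G_j=\nabla f(W_j)$ and interpolate the iterates by

$$
W(j\eta+s)=(I-sG_j)W_j(I-sG_j),\qquad0\le s\le\eta .
$$

This curve solves the equation of Lemma 4.3 with $\tilde G=G_j(I-sG_j)^{-1}$. We first estimate $\Delta$ near $\Sigma_0$.

Let $V=\|G_jW_j\|$. Since $\tilde GW=G_jW_j(I-sG_j)$, we have $\|\tilde GW\|\le CV$ and $\|W-W_j\|\le C\eta V$. Therefore $\|\nabla f(W)-G_j\|\le C\eta V$, and $V\le2\|\nabla f(W)W\|$ for small $\eta$. Together with $\tilde G-G_j=sG_j\tilde G$, this yields

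$$
\|\Delta\|\le C\eta,\qquad\|\Delta Q\|\le2\|\Delta W\|\le C\eta\|\nabla f(W)W\|\le C\eta(z+h+1/T).
$$

The last step holds for $P\in\mathcal V$, by (13) and Lemma 2.4.

Fix a small $\gamma_1>0$, and consider the maximal interval on which $P\in\mathcal V$ and $(z+h)T<\gamma_1$. For small $\gamma_1$ and $\eta$, the first error in (8) is at most $\gamma/T$, so Lemma 2.4 applies. Because the ribbon is split and $T\ge1$, we also have $\dot h_i\le(-2g_i+m)h_i$.

Suppose the initial value $\sigma(t_0)$ is large. Then (3) and $T\le e^T$ give

$$
h(t)T(t)\le h(t_0)\,e^{-m(t-t_0)+(2C_0+1)T(t)}\le h(t_0)\,e^{(2C_0+1)T(t_0)},
$$

and (8) gives

$$
\tfrac d{dt}(zT)\le-\tfrac\delta2zT+C(hT+\eta).
$$

Assume initially that $zT<\gamma_1/2$, and that $he^{(2C_0+1)T}$ is below a sufficiently small constant. For all small $\eta$, these two estimates keep $zT<\gamma_1/2$ and $hT<\gamma_1/4$. The maximal interval is therefore infinite. Since $T\to\infty$, we have $z+h\to0$, and the iterates approach $\Gamma$.

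The initial conditions just used are open and independent of $\eta$. They hold at $\bar W(t_0)$ for large $t_0$, because $h=0$ and $zT\to0$ along $\bar W$. ∎

### C.4 Proof of Lemma 4.5

Put $A=-\nabla f(0)=\delta I-\varepsilon(I-P_0)$. Since $f$ has bounded Hessian, the vector field in (1) is $AW+WA+O(\|W\|^2)$. Its derivative is $Z\mapsto AZ+ZA$ up to an error $O(\|W\|)$.

Let $X$ range over a bounded set satisfying (4), and fix a small $\beta>0$. Run the flow from $\alpha X$ until the time $t_\alpha$ with $\alpha e^{2\delta t_\alpha}=\beta$. Variation of constants gives

$$
W(t_\alpha)=\alpha e^{t_\alpha A}Xe^{t_\alpha A}+O(\beta^2)=\beta\big(P_0XP_0+o(1)\big)+O(\beta^2)\qquad(\alpha\to0).
$$

The error terms depend on the bound for $X$.

Shift time so that this state occurs at the time $\bar t$ with $\bar W(\bar t)=\beta P_0$, and put $\varrho=\|W-\bar W\|/\lambda$. Then $\varrho(\bar t)\le\zeta+o(1)+O(\beta)$. While $\varrho\le1$,

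$$
\tfrac d{dt}\|W-\bar W\|\le(2\delta+C\lambda)\|W-\bar W\|,\qquad\dot\lambda/\lambda\ge2\delta-C\lambda,
$$

so $\dot\varrho\le C\lambda\varrho$. The integral $\int_{-\infty}^{t_0}\lambda$ is finite. Hence $\varrho(t_0)\le C'\varrho(\bar t)$ whenever the right side is below one, with $C'$ independent of $X$ and $\beta$. Choosing $\zeta$, then $\beta$, then $\alpha$ small puts $W(t_0)$ in $\mathcal N$. ∎

### C.5 Proof of Theorem 4.1

By (7), $f=0$ on $\Gamma$. Strong convexity makes $f$ negative at the midpoint of two distinct points of $\Gamma$, so $f_*<0$. Lemmas 4.4 and 4.5 prove part 1.

For part 2, fix $\alpha$ so that the flow from $\alpha I$ enters the open trapping set of Lemma 4.4 at a finite time. Euler's method for $U$ converges uniformly on finite intervals, locally uniformly in the initial point. Thus, for all small $\eta$, the iterates from a neighborhood of $\alpha I$ also enter that set. ∎

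## Appendix D Proof of the finite-step theorem

*A split ribbon.* Let $\mathbb S$ have three blocks of size three and $n-9$ blocks of size one. For $j=1,2,3$ put $\tau_j=2\pi j/3$. Choose smooth periodic functions $\alpha_j(\tau)\in[0,\pi/2]$ such that

- $\alpha_j=\pi/2$ near $\tau_j$;
- $\alpha_j$ is supported in $|\tau-\tau_j|<\pi/2$;
- $\sum_j\sin^2\alpha_j=1$.

It suffices to let neighboring functions sum to $\pi/2$ on short transition intervals. With $\vartheta_j=(1+\rho)\alpha_j(\tau)$, define the vector

$$
v_j=(\sin\vartheta_j\cos\tau,\ \sin\vartheta_j\sin\tau,\ \cos\vartheta_j)
$$

in block $j$. Let $P$ equal $I_3-v_jv_j^\top$ in that block and zero in the scalar blocks. The scalar coordinate vectors complete the kernel frame. Condition (R1) holds because the frame vectors are unit vectors in different blocks.

On $\Gamma=\{\rho=0\}$, the projection determines every $\alpha_j$. Any block with $\alpha_j>0$ then determines $\tau$, by the support condition. The derivative in $\rho$ is nonzero and purely polar, while the derivative in $\tau$ has a nonzero azimuthal part. So a thin annulus around $\Gamma$ is embedded.

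Apply Lemma 3.5 at the three points $\tau_j$. At $\tau_j$, give weight $-3$ to block $j$ and weight $2$ to every other block. The weights of each block have positive sum.

Near $\tau_j$ the other blocks are constant, and $(\tau,\rho)\mapsto v_j$ is a local diffeomorphism to the sphere. The required Hessian is therefore negative definite. On $\Gamma$, with $b=\sin^2\alpha_j(\tau)$, the function in Lemma 3.5 equals

$$
-3\big(1-b\cos^2(\tau-\tau_j)\big)+2(1-b)=-1+b\big(3\cos^2(\tau-\tau_j)-2\big).
$$

This is negative unless $b=1$ and $\cos^2(\tau-\tau_j)=1$, that is, unless $\tau=\tau_j$. We have obtained a split ribbon.

*The objective.* Take $f,\alpha,\eta_0$ from part 2 of Theorem 4.1. Let $\Pi:\mathrm{Sym}_n\to\mathbb S$ retain the diagonal blocks, and set

$$
F(W)=f(\alpha\Pi W)/\alpha .
$$

This function is smooth and convex, with bounded Hessian. It is admissible, because its sublevel sets have bounded trace. Its minimum over the positive semidefinite cone is $f_*/\alpha<0$.

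The gradient $\nabla F(W)=\nabla f(\alpha\Pi W)$ is block diagonal. Hence $\alpha\Pi W_j$ follows (6) for $f$ exactly. For $W_0$ near $I$ and $\eta\le\eta_0$, these matrices approach $\Gamma$, and so $F(W_j)\to0$. ∎
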